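\documentclass[10pt]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[colorlinks=true]{hyperref}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\cE{{\mathcal E}}
\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\cT{{\mathcal T}}
\def\e{\varepsilon}
\def\s{\sigma}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\slack}{slack}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}

\title{t-SNE can be approximated in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The t-SNE method draws a dataset in the plane by minimising a non-convex loss. Can an embedding of nearly minimal loss be found efficiently? Existing guarantees assume that the data is well clustered, and they do not compare the loss that is reached with the optimum. We give a deterministic polynomial-time algorithm whose loss, on every dataset, is at most 70 times the optimum plus a term depending only on the perplexity. For connected $k$-nearest-neighbour graphs with $k$ fixed, this is a constant-factor approximation with no additive term. The main step shows that a graph partition with cells of size $s$ can be matched, up to a constant factor in the weight that it cuts, by an efficiently computable partition with cells of size $s^{O(1)}$. The same step gives constant-factor approximations for Dasgupta's logarithmic cost for hierarchical clustering and for minimum logarithmic arrangement, improving on the factor $O(\log n)$.
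\end{abstract}

\maketitle

\section{Introduction and Results}\label{sec:intro}

\subsection{The problem of visualisation.}
A picture of a high-dimensional dataset cannot preserve all distances, so one has to decide which errors matter. In t-SNE, introduced by van der Maaten and Hinton in \cite{MH08}, this decision is made by a loss function. The data defines a probability distribution on pairs of points that favours near neighbours. A configuration of points in the plane defines a second such distribution, and the loss $\cL$ is the Kullback--Leibler divergence between the two. The effective number of neighbours of a point is set by the \emph{perplexity} $\cP$, which is usually a constant such as 30.

A good deal is known about the minimisers of $\cL$. They separate well-separated clusters \cite{SS17} and can be uninformative when the dimension is very high \cite{LM26}. The behaviour of the loss on large samples is studied in \cite{MP24, CHMP26}.

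\subsection{The problem of optimisation.}
Much less is known about finding an embedding whose loss is small. In practice one runs gradient descent. Its early exaggeration phase provably displays clusters when the data is well clustered \cite{LS19, AHK18, CM22}. However, the loss has many critical points \cite{HM26} and its gradient flow can diverge \cite{Wei24}, and none of these works bounds the loss of the output in terms of the optimal loss. For the Kamada--Kawai objective of multidimensional scaling, approximation algorithms were found in \cite{DHK21, BCH23}. We know of no counterpart for t-SNE on general data.

There is a trivial benchmark: putting all $n$ points in the same place has loss at most $\log(n/\cP)$. At fixed perplexity, the optimal loss can be bounded or it can be of order $\log n$. Suppose that a dataset has a picture of bounded loss. Is it possible to find one, or even to find one of loss $o(\log n)$?

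\subsection{Cuts at every scale.}
We approach this question one scale at a time. Let $\varphi(s)$ be the smallest fraction of the affinities that must be cut in order to split the data into cells of at most $s$ points. We will see that at fixed perplexity the optimal loss agrees, up to multiplicative and additive constants, with
\[
    \int_1^\infty \varphi(s)\,\frac{ds}{s},
\]
and that good partitions at a sequence of scales can be stacked into a good embedding. The fact that cutting the data can lower the t-SNE energy also appears, in a continuum setting, in \cite{CHMP26}.

Scale enters this integral logarithmically. We can therefore afford cells of size $s^{O(1)}$ in place of $s$, but we can only afford a constant factor in the cut. The standard tools do not offer this trade. Linear programming nearly preserves the size of the cells and loses a logarithmic factor in the cut \cite{ENRS99}. Random walks make use of a polynomial increase in size, but they turn a cut $\varphi$ into a cut $\sqrt{\varphi}$ \cite{ABS15, KL12, OT12}. Methods based on network flows avoid the square root. They need either a starting set that substantially overlaps the target \cite{LR04, OZ14} or assumptions on how well the target is connected \cite{WFH17}. Our main tool is a growth process that needs neither.

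\subsection{Main Result}
Our main result places no assumption on the data.

\begin{theorem*}[t-SNE can be approximated]
There is a deterministic polynomial-time algorithm that, given the affinities of any dataset at perplexity $\cP$, returns an embedding $y$ in the plane with
\[
    \cL(y)\le 70\,\inf\cL+70\log\cP+C,
\]
where $C$ is an absolute constant.
\end{theorem*}

The bound does not depend on the number of points or on the dimension of the data. In particular, at fixed perplexity, a picture of bounded loss can be found whenever one exists. If each point spreads its affinity evenly over its $k$ nearest neighbours, then the term $70\log\cP$ can be dropped. If moreover $k$ is fixed and the neighbour graph is connected, then the guarantee is purely multiplicative. We discuss the additive term in Section~\ref{sec:additive}. The algorithm is not gradient descent, and we do not claim that its constants or its running time are practical.

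\subsection*{Organisation.}
Section~\ref{sec:prelims} fixes notation for t-SNE and for graph partitions. Section~\ref{sec:proof} contains a refined statement of the theorem and its proof. In Section~\ref{sec:examples} we apply the same tool to hierarchical clustering, to vertex orderings and to small sets of low conductance.

\section{Preliminaries}\label{sec:prelims}

Throughout, $V=\{1,\ldots,n\}$ with $n\ge2$, and logarithms are natural. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. For $f:V\to\R$ and $A\subset V$ we write $f(A)=\sum_{u\in A}f(u)$. Inputs to algorithms are rational numbers, and running times are measured in their total bit length.

\subsection{T-SNE}
The input is a matrix of \emph{directional affinities} $p_{j|i}\ge0$ with $p_{i|i}=0$ and $\sum_jp_{j|i}=1$ for each $i$. Usually $p_{j|i}$ is a normalised Gaussian function of the distance between the data points $x_i$ and $x_j$, but we allow any such matrix. We set
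\[
    \cP=\exp\Big(-\frac1n\sum_{i,j}p_{j|i}\log p_{j|i}\Big),
    \qquad
    \kappa=\frac{1}{\max_{i,j}p_{j|i}},
\]
so that $1\le\kappa\le\cP<n$. When all rows are calibrated to the same perplexity, as in \cite{MH08}, that perplexity is $\cP$. For an embedding $y=(y_1,\ldots,y_n)$ in $\R^d$ and $i\neq j$, define
\[
    p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad
    q_{ij}=\frac{(1+\|y_i-y_j\|^2)^{-1}}{Z},\qquad
    Z=\sum_{u\neq v}\frac{1}{1+\|y_u-y_v\|^2}.
\]
All sums over pairs are over ordered pairs. The t-SNE loss is
\[
    \cL(y)=\sum_{i\neq j}p_{ij}\log\frac{p_{ij}}{q_{ij}}.
\]
It is convenient to shift the loss by a constant and work with
\begin{equation}\label{eq:E}
    \cE(y)=\sum_{i\ne j}p_{ij}\log\frac{1}{n\kappa q_{ij}}
    =\sum_{i\ne j}p_{ij}\log(1+\|y_i-y_j\|^2)+\log\frac{Z}{n\kappa}.
\end{equation}
The distribution $(p_{ij})$ is an equal mixture of two distributions of entropy $\log(n\cP)$. Its entropy thus lies between $\log(n\cP)$ and $\log(2n\cP)$, and so
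\begin{equation}\label{eq:shift}
    \cL(y)\le\cE(y)\le\cL(y)+\log(2\cP/\kappa).
\end{equation}

\subsection{Cuts and partitions}\label{sec:cuts}
A \emph{weighted graph} is a symmetric matrix $w$ with nonnegative entries and zero diagonal. We write
\[
    w(A,B)=\sum_{u\in A}\sum_{v\in B}w_{uv},\qquad \partial A=w(A,V\setminus A).
\]
The function $\partial$ is submodular: $\partial(A\cup B)+\partial(A\cap B)\le\partial A+\partial B$. For $T\subset S$, we also have the identity
\begin{equation}\label{eq:remove}
    \partial(S\setminus T)=\partial S-\partial T+2w(T,S\setminus T).
\end{equation}
We use one algorithmic fact \cite{PR75}. Given a weighted graph, any $f:V\to\R$ and sets $B_0\subset B_1$, the function $\partial T+f(T)$ can be minimised over $B_0\subset T\subset B_1$ in polynomial time, by one minimum cut computation.

When discussing partitions, we normalise the graph so that $w(V,V)=n$. The fraction of the weight cut by a partition $\Pi$ of $V$ is then
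\[
    \cut(\Pi)=\frac1n\sum_{S\in\Pi}\partial S\in[0,1].
\]
For real $s\ge1$, let $\varphi(s)$ be the minimum of $\cut(\Pi)$ over partitions whose cells have at most $s$ points. This function is nonincreasing and vanishes for $s\ge n$.

The \emph{affinity graph} of a t-SNE instance is $w_{ij}=np_{ij}$. It satisfies $w(V,V)=n$ and
\begin{equation}\label{eq:inside}
    w(S,S)=\sum_{v\in S}\sum_{u\in S}p_{u|v}\le|S|\qquad\text{for all }S\subset V.
\end{equation}
For this graph we define
\[
    I=\int_0^\infty\varphi(\kappa e^t)\,dt.
\]

\section{Proof of the Approximation Guarantee}\label{sec:proof}

We prove the following sharper form of the main result. It also compares the planar output with embeddings in higher dimensions.

\begin{theorem}[t-SNE can be approximated - refined]\label{thm:main}
There is a deterministic polynomial-time algorithm that, given any directional affinities, returns $y_1,\ldots,y_n\in\Z^2$ such that
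\[
    \cL(y)\le70\Big(\cL(y^*)+\log\frac{\cP}{\kappa}+2\log d\Big)+C
\]
for every $d\ge1$ and every embedding $y^*$ in $\R^d$.
\end{theorem}

The theorem in the introduction follows by taking $d=2$ and using $\kappa\ge1$. The main tool is the next lemma. From a seed $\s_0$ it grows a set $L$ of controlled size. Any set $S$ that holds enough of the seed has a piece inside $L$ whose removal is paid for, up to a small error, by the resulting drop in $\partial S$. The set $L$ is computed without knowing $S$.

\begin{lemma}[Peeling]\label{lem:peel}
Let $w$ be a weighted graph, let $m:V\to(0,\infty)$, and set $F(A)=\partial A+m(A)$. Let $\s_0:V\to[0,\infty)$ satisfy $\s_0\le m$, let $g\ge1$, and let $h\ge3$ be an integer. In time polynomial in the input length and $h$, one can compute a set $L\subset V$ with
\[
    m(L)\le6g^h\s_0(V)
\]
and the following property. For every $S\subset V$ with $F(S)<g\,\s_0(S)$, there is a nonempty $T\subset S\cap L$ such that
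\begin{equation}\label{eq:peel}
    (h-2)\,\partial T+h\,\partial(S\setminus T)\le h\,\partial S+2m(T).
\end{equation}
\end{lemma}

After discussing the additive term, we prove this lemma and use it to find a good partition at each scale. We then show that $I$ is essentially a lower bound for $\cE$, and that our partitions can be stacked into an embedding with $\cE\le68I+C$.

\subsection{A Discussion of the Additive Term}\label{sec:additive}
The cross-entropy $-\sum p_{ij}\log(nq_{ij})$ has the same minimisers as $\cL$. It exceeds $\cL$ by a constant between $\log\cP$ and $\log(2\cP)$. Whenever $\cP\ge2$, Theorem~\ref{thm:main} therefore approximates the cross-entropy within an absolute constant factor.

For $\cL$ itself, consider \emph{$k$-nearest-neighbour affinities}, where each row $p_{\cdot|i}$ is uniform on $k$ points. Here $\kappa=\cP=k$, so $\cL(y)\le70\inf\cL+C$ for every $k$. The infimum is zero if the affinity graph is a disjoint union of cliques on $k+1$ points. On connected graphs it is bounded away from zero, and the additive term can be absorbed.

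\begin{proposition}[Connected Neighbour Graphs]
For each $k$ there is $c_k>0$ with the following property. For $k$-nearest-neighbour affinities on $n\ge2k+2$ points with a connected affinity graph, every embedding has $\cL\ge c_k$. Consequently, the output of Theorem~\ref{thm:main} is within a factor $70+C/c_k$ of the optimal planar loss.
\end{proposition}

\begin{proof}
Set $M=2k+1$ and take a rooted spanning tree. Its edges can be divided into subtrees having between $M$ and $3M$ edges each. Indeed, while more than $3M$ edges remain, take a deepest vertex with at least $M$ edges below it. Each of its downward branches has at most $M$ edges, so we may remove some of them with between $M$ and $2M$ edges in total. We obtain at least $(n-1)/(3M)$ subtrees, any two of which share at most one vertex.

A vertex set $S$ spans at most $k|S|$ edges, so cliques have at most $M$ vertices. Each subtree therefore contains distinct $u,v$ with $p_{uv}=0$, joined within it by a path of at most $3M$ edges. By the triangle inequality, $q_{uv}\ge\min q_{ij}/(9M^2)$, where the minimum is over the edges of this path. These edges have $p_{ij}\ge1/(2nk)$. Hence either one of them has $p_{ij}-q_{ij}\ge1/(4nk)$, or $q_{uv}-p_{uv}\ge1/(36M^2nk)$. Different subtrees give different pairs, and so $\sum|p_{ij}-q_{ij}|\ge1/(216M^3k)$. Pinsker's inequality $\cL\ge\frac12(\sum|p_{ij}-q_{ij}|)^2$ completes the proof.
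\end{proof}

\subsection{Proof of the Peeling Lemma.}
We let a mass $\s$ grow on the vertices, subject to the constraints $\s(B)\le F(B)$. The saturated vertices form an increasing family of sets, and the boundary of the current set feeds mass to the vertices outside it. In this way the total mass grows at exponential rate at most $1$. Until a piece of $S$ can be removed, the mass in $S$ grows at rate at least $1/h$, and this cannot last long.

A comparison of two exponential rates also underlies the random walk arguments of \cite{ABS15, KL12, OT12}, and repeatedly multiplying a mass that is subject to flow constraints is an idea of \cite{WFH17}. The process below may be viewed as a graph analogue of weak inverse mean curvature flow \cite{HI01}, under which each part of a surface gains area at the same exponential rate. The facts that we use about tight sets are standard, see \cite{Edm70}.

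\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Call $\s:V\to[0,\infty)$ \emph{feasible} if $\s(B)\le F(B)$ for all $B\subset V$, and call $B$ \emph{tight} if equality holds. The seed $\s_0$ is feasible since $\s_0\le m$. If $\s$ is feasible and $B,B'$ are tight, then
\[
    \s(B\cup B')+\s(B\cap B')=F(B)+F(B')\ge F(B\cup B')+F(B\cap B'),
\]
so $B\cup B'$ is tight. There is thus a largest tight set $A(\s)$, which may be empty. It consists of the vertices $u$ at which
\[
    \slack(u)=\min_{B\ni u}\big(F(B)-\s(B)\big)
\]
is zero. Increasing $\s(u)$ by at most $\slack(u)$ preserves feasibility, and tight sets remain tight.

\emph{The process.} Let $N$ be the least nonnegative integer with $(1+1/n)^N\ge g^h$. Starting from $\s=\s_0$, we perform $N+n$ rounds. At the start of a round, set $A=A(\s)$ and
\[
    b(u)=\s(u)+w(\{u\},A)\qquad\text{for }u\notin A.
\]
Then visit the vertices $u\notin A$ one at a time, and increase $\s(u)$ by the smaller of $b(u)/n$ and the current value of $\slack(u)$. After the last round, output $L=A(\s)$.

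The sets $A$ increase from round to round, and all are contained in $L$. Call a round \emph{full} if every $u\notin A$ receives $b(u)/n$. In any other round, a new vertex joins the largest tight set. It follows that at least $N$ rounds are full.

There are $O(nh(1+\log g))$ rounds, each requiring $O(n)$ minimum cuts. If $Q$ is a common denominator of $w$, $m$ and $\s_0$, then after $t$ rounds each $\s(u)$ is an integer multiple of $1/(Qn^t)$ and is at most $F(\{u\})$. The running time is therefore polynomial.

\emph{The size of $L$.} Since $A$ is tight, $\partial A\le F(A)=\s(A)$. In one round the total mass thus increases by at most
\[
    \frac{\s(V\setminus A)+\partial A}{n}\le\frac{\s(V)}{n}.
\]
At the end of the process we obtain
\[
    m(L)\le F(L)=\s(L)\le(1+1/n)^{N+n}\s_0(V)\le2e\,g^h\s_0(V)\le6g^h\s_0(V).
\]

\emph{The piece $T$.} Let $F(S)<g\,\s_0(S)$. We claim that at the start of some round, the set $T=S\cap A$ is nonempty and satisfies
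\begin{equation}\label{eq:loose}
    w(T,S\setminus T)\le F(T)/h.
\end{equation}
Suppose not. Then, at the start of every round, feasibility gives
\[
    w(T,S\setminus T)\ge F(T)/h\ge\s(T)/h,
\]
and this also holds when $T$ is empty. A full round increases $\s(S)$ by
\[
    \frac{\s(S\setminus T)+w(S\setminus T,A)}{n}
    \ge\frac{\s(S\setminus T)+w(S\setminus T,T)}{n}
    \ge\frac{\s(S)}{hn},
\]
and no round decreases it. By Bernoulli's inequality, the final mass satisfies
\[
    \s(S)\ge\Big(1+\frac1{hn}\Big)^N\s_0(S)\ge\Big(1+\frac1n\Big)^{N/h}\s_0(S)\ge g\,\s_0(S)>F(S).
\]
This contradicts feasibility and proves the claim. Substituting \eqref{eq:loose} into \eqref{eq:remove} gives \eqref{eq:peel}.
\end{proof}

We mostly use the case $h=4$, where \eqref{eq:peel} reads
\begin{equation}\label{eq:peel4}
    \partial T+2\,\partial(S\setminus T)\le2\,\partial S+m(T).
\end{equation}

\subsection{Partitions at One Scale}
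Given a family of sets $L_v\subset V$, call a set \emph{admissible} if it is a singleton or is contained in some $L_v$. Call a partition admissible if all of its cells are. A nearly optimal admissible partition can be found by local search. The argument is that of Boykov, Veksler and Zabih \cite{BVZ01}, and we include it for completeness.

\begin{lemma}\label{lem:search}
Let $w(V,V)=n$ and $\lambda\in(0,1]$. In time polynomial in the input length and $1/\lambda$, one can find an admissible partition $\Pi$ such that $\cut(\Pi)\le2\cut(\Pi')+\lambda$ for every admissible partition $\Pi'$.
\end{lemma}

\begin{proof}
Begin with the partition into singletons. A \emph{move} takes an admissible set $T$, removes its points from their cells, and makes $T$ a new cell. The partition remains admissible. Write $w=w^0+w^1$, where $w^0$ is supported on the pairs currently in a common cell and $w^1$ on the other pairs. The move changes $n\cut(\Pi)$ by
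\[
    2w^0(T,V\setminus T)-w^1(T,T)=(2w^0+w^1)(T,V\setminus T)-w^1(T,V).
\]
This can be minimised over $T\subset L_v$ by a minimum cut, and it is nonnegative for singletons. We make moves for as long as one of them lowers $n\cut(\Pi)$ by at least $\lambda$. There are at most $n/\lambda$ moves.

On termination, $w^1(T,T)\le2w^0(T,V\setminus T)+\lambda$ for each $T\in\Pi'$. Therefore
\[
    n\cut(\Pi)=\sum_{T\in\Pi'}\big(w^1(T,T)+w^1(T,V\setminus T)\big)
    \le\sum_{T\in\Pi'}(2\,\partial T+\lambda)\le2n\cut(\Pi')+\lambda n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:partition}
Let $w$ be an affinity graph, let $r\ge1$ and let $\lambda\in(0,1]$. In time polynomial in the input length and $1/\lambda$, one can find a partition $\Pi$ whose cells have at most $6\kappa(r/\lambda)^4$ points and which satisfies
\[
    \cut(\Pi)\le4\varphi(\kappa r)+3\lambda.
\]
\end{lemma}

\begin{proof}
For each $v\in V$, let $L_v$ be the output of Lemma~\ref{lem:peel} with
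\[
    m\equiv\lambda,\qquad\s_0(u)=\lambda\kappa\,p_{u|v},\qquad g=r/\lambda,\qquad h=4.
\]
We have $\s_0\le m$ by the definition of $\kappa$. Since $\s_0(V)=\lambda\kappa$, we get $|L_v|\le6\kappa(r/\lambda)^4$.

We claim that every $S$ with $|S|\le\kappa r$ can be divided into admissible pieces $T$ such that
\begin{equation}\label{eq:split}
    \sum_T\partial T\le2\,\partial S+\lambda|S|.
\end{equation}
We use induction on $|S|$. Recall that $F(S)=\partial S+\lambda|S|$. If $w(S,S)\le F(S)$, divide $S$ into singletons. Their boundaries sum to $\partial S+w(S,S)$, so \eqref{eq:split} holds. Otherwise, by the equality in \eqref{eq:inside}, some $v\in S$ has
\[
    \sum_{u\in S}p_{u|v}>\frac{F(S)}{|S|}\ge\frac{F(S)}{\kappa r}.
\]
The seed of this $v$ satisfies $g\,\s_0(S)>F(S)$. Lemma~\ref{lem:peel} gives a nonempty $T\subset S\cap L_v$ for which \eqref{eq:peel4} holds. Take $T$ as one piece and divide $S\setminus T$ by induction. The boundaries sum to at most
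\[
    \partial T+2\,\partial(S\setminus T)+\lambda|S\setminus T|\le2\,\partial S+\lambda|S|,
\]
which proves the claim.

Applying the claim to each cell of a partition attaining $\varphi(\kappa r)$ shows that some admissible $\Pi'$ has $\cut(\Pi')\le2\varphi(\kappa r)+\lambda$. The result now follows from Lemma~\ref{lem:search}.
\end{proof}

\subsection{Proof of Theorem.}
We first show that an embedding of small loss yields good partitions at all scales. We use randomly shifted grids, as in \cite{Aro98}.

\begin{lemma}\label{lem:lower}
For every embedding $y$ in $\R^d$ and every $\e>0$,
\[
    I\le\log2+(1+\e)\big(\cE(y)+2\log d+3+1/\e\big).
\]
\end{lemma}

\begin{proof}
Set $c_{ij}=-\log(n\kappa q_{ij})$. Then $\cE(y)=\sum p_{ij}c_{ij}$ and $e^{c_{ij}}=Z(1+\|y_i-y_j\|^2)/(n\kappa)$. Fix $t\ge0$. We claim that there is a partition $\Pi$ with
\begin{equation}\label{eq:grid}
    \sum_{S\in\Pi}|S|(|S|-1)\le n\kappa e^t,\qquad
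    \cut(\Pi)\le\sum_{i\ne j}p_{ij}\min\{1,d\,e^{(c_{ij}-t)/2}\}.
\end{equation}
If $Z/(n\kappa)\ge e^t$, then all $c_{ij}\ge t$ and the partition into singletons works. Otherwise, define $\rho>0$ by $Z(1+\rho^2)/(n\kappa)=e^t$, and partition the points by a uniformly shifted grid of cubes of side $\rho/\sqrt d$. Two points in the same cube are within distance $\rho$, so they have $q_{ij}\ge e^{-t}/(n\kappa)$. Since $\sum q_{ij}=1$, the first bound in \eqref{eq:grid} holds for every shift.

The grid separates $y_i$ and $y_j$ with probability at most $\sqrt d\,\|y_i-y_j\|_1/\rho\le d\,\|y_i-y_j\|/\rho$. If $\|y_i-y_j\|\le\rho$, then
\[
    \frac{\|y_i-y_j\|^2}{\rho^2}\le\frac{1+\|y_i-y_j\|^2}{1+\rho^2}=e^{c_{ij}-t}.
\]
If $\|y_i-y_j\|>\rho$, then $c_{ij}>t$ and the minimum in \eqref{eq:grid} equals $1$. The second bound therefore holds in expectation, and hence for some shift.

Now break every cell with more than $2\kappa e^{(1+\e)t}$ points into singletons. Such a cell has $|S|-1\ge\kappa e^{(1+\e)t}$, so together these cells contain at most $ne^{-\e t}$ points. By \eqref{eq:inside}, the cut increases by at most $e^{-\e t}$. Thus
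\[
    \varphi\big(2\kappa e^{(1+\e)t}\big)\le e^{-\e t}+\sum_{i\ne j}p_{ij}\min\{1,d\,e^{(c_{ij}-t)/2}\}.
\]
Integrating over $t\ge0$ and using $\varphi\le1$ gives
\[
    \frac{I-\log2}{1+\e}\le\frac1\e+\sum_{i\ne j}p_{ij}\max\{c_{ij},0\}+2\log d+2.
\]
Finally, $\max\{-c_{ij},0\}\le n\kappa q_{ij}$ and $p_{ij}\le1/(n\kappa)$. It follows that $\sum p_{ij}\max\{c_{ij},0\}\le\cE(y)+1$.
\end{proof}

We now go in the other direction and stack partitions into an embedding.

\begin{lemma}\label{lem:upper}
In polynomial time, one can compute $y_1,\ldots,y_n\in\Z^2$ with $\cE(y)\le68I+C$.
\end{lemma}

\begin{proof}
For integers $\ell\ge0$, set
\[
    r_\ell=2^{2^\ell},\qquad t_\ell=\log r_\ell,\qquad
    b_\ell=6\cdot256^\ell r_\ell^4,\qquad R_\ell=32^{\ell+1}r_\ell^4.
\]
Let $J$ be the least index with $\kappa r_J\ge n$. Then $2^J=O(\log n)$, and $R_\ell$ is bounded by a polynomial in $n$ for $\ell<J$. For each $\ell<J$, let $\Pi_\ell$ be the partition from Lemma~\ref{lem:partition} with $r=r_\ell$ and $\lambda=4^{-\ell}$. Let $\Pi_J=\{V\}$. For all $\ell\le J$, the cells of $\Pi_\ell$ have at most $\kappa b_\ell$ points and
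\begin{equation}\label{eq:layers}
    \cut(\Pi_\ell)\le4\varphi(\kappa e^{t_\ell})+3\cdot4^{-\ell}.
\end{equation}
These partitions need not be nested. The \emph{height} of a pair of distinct points is the largest $\ell$ such that $\Pi_\ell$ separates them, or $-1$ if there is none. A pair of height $\ell$ lies in one cell of $\Pi_{\ell+1}$, so there are at most $n\kappa b_{\ell+1}$ ordered pairs of height $\ell$.

\emph{The embedding.} Start with all points at the origin. For $\ell=0,\ldots,J-1$, visit the cells of $\Pi_\ell$ one at a time and translate each cell by a vector in $\{0,\ldots,R_\ell-1\}^2$. Choose this vector, by exhaustive search, to minimise the sum of $(1+\|y_i-y_j\|^2)^{-1}$ over the pairs of height $\ell$ that join the cell to earlier cells of $\Pi_\ell$. Once both of its cells in $\Pi_\ell$ have been translated, the difference $y_i-y_j$ of a pair of height $\ell$ never changes again.

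\emph{Repulsion.} For a positive integer $R$ and any set $X$ of $R^2$ points of $\Z^2$, grouping the points by $\|z\|_\infty$ gives
\[
    \sum_{z\in X}\frac1{1+\|z\|^2}\le1+\sum_{a=1}^R\frac{8a}{1+a^2}+\frac{R^2}{1+R^2}\le10+8\log R.
\]
As the translation of a cell varies, each relevant difference $y_i-y_j$ runs through $R_\ell^2$ distinct lattice points. The best translation is at least as good as the average one. The pairs of height $\ell\ge0$ therefore contribute at most $(10+8\log R_\ell)/R_\ell^2$ each to $Z$, on average. Pairs of height $-1$ contribute $1$ each. Since $b_{\ell+1}/R_\ell^2=6\cdot4^{-\ell-1}$ and $\log R_\ell=O(2^\ell)$,
\begin{equation}\label{eq:Z}
    \frac{Z}{n\kappa}\le b_0+\sum_{\ell\ge0}6\cdot4^{-\ell-1}(10+8\log R_\ell)=O(1).
\end{equation}

\emph{Attraction.} The two points of a pair of height $-1$ coincide. For a pair of height $\ell\ge0$, each coordinate of $y_i-y_j$ is at most $R_0+\cdots+R_\ell\le2R_\ell$ in absolute value, so $1+\|y_i-y_j\|^2\le9R_\ell^2$. The pairs of height $\ell$ have total affinity at most $\cut(\Pi_\ell)$. Hence
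\[
    \sum_{i\ne j}p_{ij}\log(1+\|y_i-y_j\|^2)\le\sum_{\ell<J}\cut(\Pi_\ell)\log(9R_\ell^2).
\]
We have $\log(9R_\ell^2)=8t_\ell+O(\ell+1)$, which is at most $\frac{17}{2}t_\ell$ once $\ell$ exceeds an absolute constant. The earlier terms sum to $O(1)$ because $\cut(\Pi_\ell)\le1$. By \eqref{eq:layers} and the convergence of $\sum4^{-\ell}t_\ell$, the whole sum is at most $34\sum_\ell t_\ell\,\varphi(\kappa e^{t_\ell})+O(1)$. Since $\varphi$ is nonincreasing and $t_{\ell+1}=2t_\ell$,
\begin{equation}\label{eq:dyadic}
    \sum_{\ell\ge0}t_\ell\,\varphi(\kappa e^{t_\ell})\le2\sum_{\ell\ge0}\int_{t_\ell/2}^{t_\ell}\varphi(\kappa e^t)\,dt\le2I.
\end{equation}
The first term on the right of \eqref{eq:E} is thus at most $68I+O(1)$, and the second is bounded above by \eqref{eq:Z}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y$ be the output of Lemma~\ref{lem:upper}, and apply Lemma~\ref{lem:lower} to $y^*$ with $\e=1/34$. Together with \eqref{eq:shift}, this gives
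\begin{align*}
    \cL(y)\le\cE(y)\le68I+O(1)&\le70\big(\cE(y^*)+2\log d\big)+O(1)\\
    &\le70\Big(\cL(y^*)+\log\frac\cP\kappa+2\log d\Big)+O(1).\qedhere
\end{align*}
\end{proof}

\section{Examples}\label{sec:examples}

Lemma~\ref{lem:peel} holds for every weighted graph. We give two examples of its use outside of t-SNE.

\subsection{Hierarchical Clustering and Vertex Orderings}
Let $w$ be any nonzero weighted graph, normalised so that $w(V,V)=n$. For a rooted tree $\cT$ with leaf set $V$, let $n_{uv}$ be the number of leaves below the lowest common ancestor of $u$ and $v$. For such a tree, and for a bijection $\pi:V\to\{1,\ldots,n\}$, define
\[
    D(\cT)=\frac1n\sum_{u\ne v}w_{uv}\log(1+n_{uv}),\qquad
    G(\pi)=\frac1n\sum_{u\ne v}w_{uv}\log(1+|\pi(u)-\pi(v)|).
\]
The first is the logarithmic version of Dasgupta's cost for hierarchical clustering \cite{Das16}. Every tree is an $O(\log n)$-approximation, and the guarantees in \cite{Das16, RP17, CC17} do not improve on this for the logarithmic cost. For the linear cost, a constant factor is impossible under the small-set expansion hypothesis \cite{RP17, CC17}.

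Minimising $G$ is the minimum logarithmic arrangement problem, which was introduced in \cite{CKL09} as a model of graph compression. Up to a constant factor, $G$ is the objective of Mestre and Pupyrev \cite{MP22}, who give an $O(\log k)$-approximation for graphs of treewidth $k$. For general graphs, we know of no earlier ratio better than $O(\log n)$.

\begin{theorem}
Both $D$ and $G$ can be approximated within an absolute constant factor in deterministic polynomial time.
\end{theorem}

\begin{proof}
We first adapt Lemma~\ref{lem:partition} to arbitrary degrees $\deg(v)=w(\{v\},V)$. Let $2\le s<n$ be an integer. For each $v$ of positive degree, let $L_v$ be the output of Lemma~\ref{lem:peel} with
\[
    m\equiv\deg(v)/s^2,\qquad\s_0=m\cdot\mathbf 1_{\{v\}},\qquad g=2s^3,\qquad h=4.
\]
Then $|L_v|\le96s^{12}$. Suppose that $|S|\le s$ and that $v$ has the largest degree in $S$. If this degree is zero, then $S$ can be divided into singletons at no cost. Otherwise
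\[
    F(S)\le(s+1/s)\deg(v)<2s\deg(v)=g\,\s_0(S),
\]
so \eqref{eq:peel4} holds for some nonempty $T\subset S\cap L_v$. By induction, as for \eqref{eq:split}, the set $S$ divides into admissible pieces with
\[
    \sum_T\partial T\le2\,\partial S+\frac{|S|}{s^2}\max_{v\in S}\deg(v)\le2\,\partial S+\frac{w(S,V)}{s}.
\]
Lemma~\ref{lem:search} with $\lambda=1/s$ now returns a partition with cells of size at most $96s^{12}$ and cut at most $4\varphi(s)+3/s$.

Take $r_\ell$, $t_\ell$, $J$ and $I$ as before, with $\kappa$ replaced by $1$. For $\ell<J$, let $\Pi_\ell$ be the partition just constructed for $s=r_\ell$, and let $\Pi_J=\{V\}$. Let $\cT$ be the tree whose $\ell$-th layer is the common refinement of $\Pi_\ell,\ldots,\Pi_J$, with the leaves placed below layer $0$. A pair of height $\ell\ge-1$ has $n_{uv}\le96r_{\ell+1}^{12}$. By \eqref{eq:dyadic},
\[
    D(\cT)\le O(1)+\sum_{\ell<J}\big(4\varphi(r_\ell)+3/r_\ell\big)\,O(t_\ell)=O(I+1).
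\]
Refining $\cT$ to a binary tree does not increase its cost.

Next, let $\pi$ be any ordering. Divide it into intervals of length $\lfloor e^t\rfloor\ge e^t/2$ with a uniformly random shift. A pair at distance $a\ge1$ in the ordering is separated with probability at most $\min\{1,2ae^{-t}\}$. The integral of this over $t\ge0$ is $\log(2a)+1$, so $I\le G(\pi)+2$. Since $G(\pi)\ge\log2$, we conclude that $D(\cT)=O(\min G)$.

Finally, listing the leaves of any tree from left to right gives an ordering whose cost $G$ is at most the cost $D$ of the tree. Hence $\min G\le\min D$, so $\cT$ is a constant-factor approximation for $D$. For the same reason, its leaf order is a constant-factor approximation for $G$.
\end{proof}

\subsection{Small Sets of Low Conductance}
Consider an unweighted graph without isolated vertices. Write $\vol(S)$ for the sum of the degrees in $S$, and $\Phi(S)=\partial S/\vol(S)$ for its conductance. If $\vol(S)\le s$, then random walks find a set of volume $O(s^{1+\e})$ and conductance $O(\sqrt{\Phi(S)/\e})$ \cite{KL12, OT12}. With a larger power of $s$, we can remove the square root and bring the factor arbitrarily close to $1$. The result is informative when $s$ is a small power of $\vol(V)$. It does not bear on the small-set expansion hypothesis, which concerns sets of linear size.

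\begin{theorem}
Given integers $1\le s\le\vol(V)$ and $h\ge3$, suppose that some nonempty set has volume at most $s$, and let $S$ be such a set of least conductance. In time polynomial in $n$ and $h$, one can find a nonempty set $T$ with
\[
    \Phi(T)\le\frac{h+2}{h-2}\,\Phi(S),\qquad\vol(T)\le6s(3s^2)^h.
\]
\end{theorem}

\begin{proof}
If some connected component has volume at most $s$, we output it. Otherwise $\partial S\ge1$. For each $v$ with $\deg(v)\le s$, let $L_v$ be the output of Lemma~\ref{lem:peel} with $m(u)=\deg(u)/s$, $\s_0=m\cdot\mathbf 1_{\{v\}}$ and $g=3s^2$. Then $\vol(L_v)\le6s(3s^2)^h$.

Whenever $v\in S'\subset S$, we have $F(S')\le s+1<g\,\s_0(S')$. We may therefore remove pieces from $S$ until nothing remains, each piece lying in some $L_v$. Summing \eqref{eq:peel} over these steps gives
\[
    (h-2)\sum_T\partial T\le h\,\partial S+2m(S)\le(h+2)\,\partial S,
\]
since $m(S)\le1\le\partial S$. One of the pieces thus has the required conductance. A nonempty subset of $L_v$ of least conductance can be found in polynomial time by minimising $\partial T-\theta\vol(T)$ over $T\subset L_v$ and searching over $\theta$, as in \cite{LR04}. We output the best of these subsets.
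\end{proof}

\section{Conclusion}
We have shown that the t-SNE loss of every dataset can be minimised in polynomial time, up to a constant factor and an additive term depending only on the perplexity. Up to the same errors, the optimal loss is the cost of cutting the data into small cells, summed over all scales. Two questions are left open.
\begin{enumerate}
    \item We have not optimised the factor 70 and we prove no lower bound on it. What is the best factor achievable in polynomial time, and can the term $\log(\cP/\kappa)$ be removed for all affinities?
    \item Our algorithm solves a large number of minimum cut problems. Is there a version of the growth process in Lemma~\ref{lem:peel} that gives the same guarantee in nearly linear time? Its output could then serve as an initialisation for any method that decreases the loss, and that method would inherit the guarantee.
\end{enumerate}

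\begin{thebibliography}{CHMP26}

\bibitem[ABS15]{ABS15} S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM} 62 (2015).

\bibitem[AHK18]{AHK18} S. Arora, W. Hu and P. Kothari. An analysis of the t-SNE algorithm for data visualization. \emph{COLT}, 2018.

\bibitem[Aro98]{Aro98} S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM} 45 (1998).

\bibitem[BCH+23]{BCH23} A. Bakshi, V. Cohen-Addad, S. Hopkins, R. Jayaram and S. Lattanzi. A quasi-polynomial time algorithm for multi-dimensional scaling via LP hierarchies. Preprint, 2023.

\bibitem[BVZ01]{BVZ01} Y. Boykov, O. Veksler and R. Zabih. Fast approximate energy minimization via graph cuts. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 23 (2001).

\bibitem[CC17]{CC17} M. Charikar and V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. \emph{SODA}, 2017.

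\bibitem[CHMP26]{CHMP26} J. Calder, Z. Huang, R. Murray and A. Pickarski. On the continuum limit of t-SNE for data visualization. arXiv:2604.12041, 2026.

\bibitem[CKL+09]{CKL09} F. Chierichetti, R. Kumar, S. Lattanzi, M. Mitzenmacher, A. Panconesi and P. Raghavan. On compressing social networks. \emph{KDD}, 2009.

\bibitem[CM22]{CM22} T. T. Cai and R. Ma. Theoretical foundations of t-SNE for visualizing high-dimensional clustered data. \emph{J. Mach. Learn. Res.} 23 (2022).

\bibitem[Das16]{Das16} S. Dasgupta. A cost function for similarity-based hierarchical clustering. \emph{STOC}, 2016.

\bibitem[DHK+21]{DHK21} E. Demaine, A. Hesterberg, F. Koehler, J. Lynch and J. Urschel. Multidimensional scaling: approximation and complexity. \emph{ICML}, 2021.

\bibitem[Edm70]{Edm70} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and their Applications}, Gordon and Breach, 1970.

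\bibitem[ENRS99]{ENRS99} G. Even, J. Naor, S. Rao and B. Schieber. Fast approximate graph partitioning algorithms. \emph{SIAM J. Comput.} 28 (1999).

\bibitem[HI01]{HI01} G. Huisken and T. Ilmanen. The inverse mean curvature flow and the Riemannian Penrose inequality. \emph{J. Differential Geom.} 59 (2001).

\bibitem[HM26]{HM26} N. Haridas and R. Murray. On the abundance of critical points of the t-SNE energy. arXiv:2609.04379, 2026.

\bibitem[KL12]{KL12} T. C. Kwok and L. C. Lau. Finding small sparse cuts by random walk. \emph{APPROX-RANDOM}, 2012.

\bibitem[LM26]{LM26} R. Li and E. Mossel. Some theoretical limitations of t-SNE. arXiv:2604.13295, 2026.

\bibitem[LR04]{LR04} K. Lang and S. Rao. A flow-based method for improving the expansion or conductance of graph cuts. \emph{IPCO}, 2004.

\bibitem[LS19]{LS19} G. Linderman and S. Steinerberger. Clustering with t-SNE, provably. \emph{SIAM J. Math. Data Sci.} 1 (2019).

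\bibitem[MH08]{MH08} L. van der Maaten and G. Hinton. Visualizing data using t-SNE. \emph{J. Mach. Learn. Res.} 9 (2008).

\bibitem[MP22]{MP22} J. Mestre and S. Pupyrev. Approximating the minimum logarithmic arrangement problem. \emph{ISAAC}, 2022.

\bibitem[MP24]{MP24} R. Murray and A. Pickarski. Large data limits and scaling laws for tSNE. arXiv:2410.13063, 2024.

\bibitem[OT12]{OT12} S. Oveis Gharan and L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. \emph{FOCS}, 2012.

\bibitem[OZ14]{OZ14} L. Orecchia and Z. A. Zhu. Flow-based algorithms for local graph clustering. \emph{SODA}, 2014.

\bibitem[PR75]{PR75} J.-C. Picard and H. D. Ratliff. Minimum cuts and related problems. \emph{Networks} 5 (1975).

\bibitem[RP17]{RP17} A. Roy and S. Pokutta. Hierarchical clustering via spreading metrics. \emph{J. Mach. Learn. Res.} 18 (2017).

\bibitem[SS17]{SS17} U. Shaham and S. Steinerberger. Stochastic neighbor embedding separates well-separated clusters. arXiv:1702.02670, 2017.

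\bibitem[Wei24]{Wei24} B. Weinkove. Stochastic neighborhood embedding and the gradient flow of relative entropy. arXiv:2409.16963, 2024.

\bibitem[WFH+17]{WFH17} D. Wang, K. Fountoulakis, M. Henzinger, M. Mahoney and S. Rao. Capacity releasing diffusion for speed and locality. \emph{ICML}, 2017.

\end{thebibliography}

\end{document}
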